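\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Order parameters and phase transitions of continual learning\\ without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network engaged in continual learning (CL) has to fit each new task with weights that also carry the old ones. Shan, Li and Sompolinsky modeled this process as a chain of Gibbs distributions and solved it by the replica method. They obtained the infinite-width input-output statistics of networks with a shared readout, and a phase transition in networks with task-specific readouts. Here we give short, rigorous proofs. With a shared readout, each task acts on one martingale increment of the outputs, and the solution follows by Gaussian conditioning, for every depth, number of tasks and penalty strength. With task-specific readouts, we work in the Gaussian-feature model that underlies the published phase boundary. There the new readout solves a least-squares problem on a sphere, and the critical load $\alpha_c=\gamma_{\rm sim}^{-2}$ comes from minimizing one elementary function. Catastrophic anterograde interference turns out to be the subcritical phase of a spiked random matrix.
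\end{abstract}

\section{Introduction}

Continual learning (CL) is the problem of acquiring tasks one after another without access to earlier data. Neural networks tend to do this badly, since training on a new task can destroy what they had learned \cite{mccloskey}. A theory of CL should say how the damage depends on the relation between the tasks and on the size of the network.

Shan, Li and Sompolinsky \cite{shan} developed such a theory, with two principal results. The first concerns deep networks whose readout is shared by all tasks (single-head CL). It gives the mean and variance of the output at infinite width, and it leads to order parameters (OPs) for forgetting. The second concerns networks with one readout per task (multi-head CL), whose width is comparable to the number of examples. It identifies three regimes, with boundaries set by the load and by a task-similarity OP.

Both derivations face the same obstacle: the normalizer of each learning step depends on the weights left by the previous step. In \cite{shan} it is handled by introducing $n$ replicas and auxiliary fields and letting $n\to0$. The multi-head calculation also uses a replica-symmetric ansatz, four coupled saddle-point equations, and a search for consistent scalings of their solutions.

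In this work we avoid these steps. In single-head CL, the normalizer asymptotically depends on the past through only $P$ numbers, and dividing by it is ordinary Gaussian conditioning. Theorem~\ref{thm:single} proves the first result in full, including for deep ReLU networks. In multi-head CL, the posterior of the new readout can be written down exactly, and a crude bound on its normalizer suffices. The phase boundary in \cite{shan} rests on two approximations that are exact for linear hidden units. Theorem~\ref{thm:multi} proves the phase diagram in a model where both hold exactly and the kernel is arbitrary. We do not prove those approximations for ReLU units. The main text states the results, and the Supplementary Information (SI) contains the proofs.

\section{Gibbs Framework}

Task $t=1,\dots,T$ has inputs $X_t\in\R^{P\times N_0}$ and labels $Y_t\in\R^P$. The network has $L$ hidden layers of width $N$, and the load is $\alpha=P/N$. With $x^0=x$,
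\[
x^l=\phi\Big(W^lx^{l-1}\big/\sqrt{\dim x^{l-1}}\Big),\qquad \Phi(\W,x)=x^L,\qquad f_t(x)=N^{-1/2}\,a_t\cdot\Phi(\W_t,x).
\]
The activation $\phi$ is any continuous function of at most linear growth, such as ReLU. Given the previous weights, $\Theta_t=(a_t,\W_t)$ has density proportional to
\begin{equation}\label{eq:gibbs}
\exp\Big(-\tfrac{\beta}{2}|f_t(X_t)-Y_t|^2-\tfrac{1}{2\sigma^2}|\Theta_t|^2-\tfrac{\lambda}{2}|\Theta_t-\Theta_{t-1}|^2\Big),
\end{equation}
with the last term absent at $t=1$. Brackets $\langle\cdot\rangle$ denote averages over this chain.

If the data term is removed, completing the square gives the \emph{free chain}
\begin{equation}\label{eq:free}
\Theta_1=\sigma\xi_1,\qquad \Theta_t=\rho\,\Theta_{t-1}+\sigma\sqrt{1-\rho}\;\xi_t,\qquad \rho=\frac{\lambda}{\lambda+\sigma^{-2}},
\end{equation}
with independent standard Gaussian vectors $\xi_t$. Each of its weights has variance $m_t=\sigma^2(1+\rho^{2t-1})/(1+\rho)$ at time $t$. A learning step is a free step reweighted by the data term.

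\section{Networks with a Shared Readout}

\subsection{Statistics of the Input-Output Mappings}

Take two networks whose corresponding weights have variances $m,m'$ and covariance $m_\times$. Their kernel is defined by $K^0=x\cdot x'/N_0$ and $K^l(x,x';m,m',m_\times)=\E\,\phi(z)\phi(z')$, where $(z,z')$ is centered Gaussian with
\begin{gather*}
\E z^2=mK^{l-1}(x,x;m,m,m),\qquad \E z'^2=m'K^{l-1}(x',x';m',m',m'),\\
\E zz'=m_\times K^{l-1}(x,x';m,m',m_\times).
\end{gather*}
Two free chains that coincide up to time $k$ and then separate have weight covariance $m^{(k)}_{t,t'}=\rho^{t+t'-2k}m_k$ at times $t,t'\ge k$. Set $C^{(0)}=0$ and
\begin{gather*}
C^{(k)}_{t,t'}(x,x')=m^{(k)}_{t,t'}\,K^L\big(x,x';m_t,m_{t'},m^{(k)}_{t,t'}\big),\\
C_{t,t'}=C^{(t\wedge t')}_{t,t'},\qquad \tilde K_{t,k}=C^{(k)}_{t,k}-C^{(k-1)}_{t,k}\quad(k\le t).
\end{gather*}
In the notation of \cite{shan}, the two terms of $\tilde K_{t,k}$ are $m^1_{t,k}K^{L,1}_{t,k}$ and $m^0_{t,k}K^{L,0}_{t,k}$. Let $\bm A$ be the block lower-triangular matrix with blocks $\bm A_{tk}=\tilde K_{t,k}(X_t,X_k)+\delta_{tk}\beta^{-1}I$ for $k\le t$.

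\begin{theorem}\label{thm:single}
Fix $L$, $T$, the data, finitely many test inputs, $\sigma>0$, $\lambda\ge0$ and $0<\beta<\infty$. As $N\to\infty$, the outputs $f_t(x)$ converge jointly, in distribution and with all moments, to
\begin{equation}\label{eq:path}
f^0_t(x)+\sum_{k\le t}\tilde K_{t,k}(x,X_k)\,v_k,\qquad\text{where}\quad \sum_{k\le t}\bm A_{tk}v_k=Y_t-f^0_t(X_t)-\beta^{-1/2}\zeta_t .
\end{equation}
Here $f^0$ is centered Gaussian with covariance $C_{t,t'}(x,x')$, and the $\zeta_t$ are independent standard Gaussian vectors. In particular,
\begin{align}
\langle f_T(x)\rangle&\to\sum_{t\le T}\tilde K_{T,t}(x,X_t)\,\bar v_t,\qquad \bar v_t=\bm A_{tt}^{-1}\Big(Y_t-\sum_{k<t}\bm A_{tk}\bar v_k\Big),\label{eq:mean}\\
\langle\delta f_T(x)^2\rangle&\to C_{T,T}(x,x)-2\bm k^\top\bm A^{-1}\bm c+\bm k^\top\bm A^{-1}(\bm C+\beta^{-1}I)\bm A^{-\top}\bm k,\label{eq:var}
\end{align}
where $\bm k^\top$, $\bm c^\top$ and $\bm C$ have blocks $\tilde K_{T,t}(x,X_t)$, $C_{T,t}(x,X_t)$ and $C_{t,t'}(X_t,X_{t'})$.
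\end{theorem}

When the matrices $\tilde K_{t,t}(X_t,X_t)$ are invertible, as the formulas of \cite{shan} require, letting $\beta\to\infty$ just deletes the terms in $\beta^{-1}$. Equations \eqref{eq:mean} and \eqref{eq:var} are then the single-head solution of \cite{shan}. The comparison is made in SI~\ref{si:compare}.

\subsection{Order Parameters for Forgetting}

The OPs are defined in \cite{shan} for a simplified model, with frozen hidden weights, $\beta,\lambda\to\infty$, and the loss evaluated on the mean mapping. Let $X_t^L$ be the feature matrix of task $t$ and $P_t$ the projector onto its row space. Take $|Y_1|=|Y_2|=1$, and let $V_t$ be the minimum-norm readout that fits task $t$ alone.

Conditioning an isotropic Gaussian on an affine subspace projects its mean onto that subspace. So $\langle a_1\rangle=V_1$ and $\langle a_2\rangle=V_1+P_2(V_2-V_1)$, and the forgetting of task 1 is $F_{2,1}=|X_1^LP_2(V_2-V_1)|^2/N$. Its average over the two orderings of the tasks is
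\[
(V_2-V_1)^\top\mathcal P_{12}(V_2-V_1),\qquad \mathcal P_{12}=\tfrac1{2N}\big(P_2X_1^{L\top}X_1^LP_2+P_1X_2^{L\top}X_2^LP_1\big).
\]
Put $\gamma_{\rm RF}=V_2^\top\mathcal P_{12}V_2$ and $\gamma_{\rm rule}=V_2^\top\mathcal P_{12}V_1$. If $F_{2,1}$ and $\gamma_{\rm RF}$ are unchanged by exchanging the tasks, as assumed in \cite{shan}, expanding the quadratic form gives $F_{2,1}=2(\gamma_{\rm RF}-\gamma_{\rm rule})$.

\section{Networks with One Readout per Task}

\subsection{Setup}

As in \cite{shan}, we now take $T=2$, $L=1$ and $\beta=\infty$, and the penalty in \eqref{eq:gibbs} acts on the hidden weights only. Forgetting $F_{2,1}$ is the average squared error of the network $(a_1,\W_2)$ on the training data of task 1, divided by $|Y_1|^2$. The anterograde effect $G_{2,2}$ is the average test error of $(a_2,\W_2)$ on task 2, divided by its value when task 2 is learned alone.

To obtain the phase boundary, \cite{shan} treats the hidden activities as Gaussian and takes the kernels $K^{L,1}$ and $K^{L,0}$ to be proportional. Both statements are exact in the \emph{Gaussian-feature model}
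\[
\Phi(W,x)=W\psi(x),
\]
where $\psi$ is any fixed map into a Euclidean space of any dimension. We absorb $\sigma$ into $\psi$, so that $W$ has unit prior variance. The kernel $\psi(x)\cdot\psi(x')$ is arbitrary and can be the ReLU kernel.

Let $\Psi_t$ be the matrix with rows $\psi(x_t^\mu)$, assumed linearly independent, and let $P_t$ project onto their span. From here on the rule vectors are left unnormalized, $V_t=\Psi_t^\top(\Psi_t\Psi_t^\top)^{-1}Y_t$. We let $P,N\to\infty$ with $P/N\to\alpha\in(0,\infty)$ under two conditions, which say that the limit exists and is not degenerate.
\begin{itemize}
\item[(A1)] The following limits exist:
\[
\frac{|V_t|^2}{P}\to\nu_t\in(0,\infty),\quad \frac{\Tr P_1P_2}{P}\to\gamma_{\rm feature},\quad \cos(V_1,V_2)\to\vartheta,\quad \frac{|P_2V_1|^2}{|V_1|^2}\to\omega .
\]
We exclude the case of coinciding tasks, in which both $\gamma_{\rm feature}=1$ and $\omega=\vartheta^2$.
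\item[(A2)] On $X_1$ and on the test set, the mean squares of the labels, of $|\psi|$, and of $V\cdot\psi$ for $V\in\{V_1,V_2,P_2V_1\}$ are bounded. The mean squared label on both sets, and the test average of $|(I-P_2)\psi|^2$, are bounded away from zero.
\end{itemize}
Let $\bar u$ be the positive root of $\sigma^{-2}\bar u^2-(1-\alpha)\bar u-\alpha\nu_1=0$, and define
\begin{equation}\label{eq:gamma}
\gamma=\gamma_{\rm feature}+\frac{\nu_1}{\bar u}(\vartheta^2-\omega),\qquad \kappa=\vartheta\sqrt{\frac{\nu_1}{\bar u\,\nu_2}},\qquad c=\alpha^{-1/2}.
\end{equation}
The Cauchy--Schwarz inequality gives $\vartheta^2\le\omega$, so $\gamma<1$.

\subsection{Phase Transitions}

Write $u_t=|a_t|^2/N$ and $q=\cos(a_1,a_2)$. All limits and bounds below refer to $N\to\infty$ followed by $\lambda\to\infty$. For a random quantity, $Z\to z_0\in\R$ means $\lim_\lambda\limsup_N\langle|Z-z_0|^p\rangle=0$ for every $p\ge1$.

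\begin{theorem}\label{thm:multi}
Under (A1) and (A2), the Gaussian-feature model has three regimes.
\begin{enumerate}
\item[(i)] \emph{Fixed representations, $\alpha<1$.} Here $F_{2,1}\to0$ and, with $k=\alpha/(1-\alpha)$,
\[
u_2\to\sigma^2(1-\alpha)+k\nu_2\,\frac{1+k(1-\gamma)}{1+k(1-\gamma+\kappa^2\nu_2)} .
\]
$G_{2,2}$ is bounded for each $\alpha$, and diverges as $\alpha\uparrow1$.
\item[(ii)] \emph{Overfitting, $\alpha>1$ and $\gamma<\alpha^{-1/2}$.} Here $q\to0$ and $F_{2,1}\to0$, while $G_{2,2}$ is of exact order $\sqrt\lambda$. Moreover
\[
\frac{u_2}{\sqrt\lambda}\to\sigma^2\sqrt{\alpha\Gamma},\qquad \Gamma=\frac{(1-c)(c-\gamma)\nu_2}{c-\gamma+\kappa^2\nu_2}.
\]
\item[(iii)] \emph{Generalization, $\alpha>1$ and $\gamma>\alpha^{-1/2}$.} Here
\[
q^2\to q_*^2=\frac{\gamma^2-c^2}{\gamma(\gamma-c^2)}\in(0,1).
\]
If $\vartheta\ne0$, then $u_2\to(\kappa q_*)^{-2}$ and $G_{2,2}$ is bounded. $F_{2,1}$ is bounded, and it is bounded away from zero provided the average of $|P_2\psi|^2$ over $X_1$ is.
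\end{enumerate}
\end{theorem}

With the normalization $\sigma=\nu_1=1$ of \cite{shan}, we have $\bar u=1$ at every load, and $\gamma$ is the limit of
\begin{equation}\label{eq:sim}
\gamma_{\rm sim}=\gamma_{\rm feature}+\cos^2(V_1,V_2)-V_1^\top P_2V_1/|V_1|^2 .
\end{equation}
The boundary between (ii) and (iii) is then $\alpha_c=\gamma_{\rm sim}^{-2}$, and $\alpha_c=\infty$ when $\gamma_{\rm sim}\le0$.

\subsection{Origin of the Transition}

For $\alpha>1$ the hidden weights have to move in order to fit task 2, and a large penalty selects the readout for which they move least. After task 1, the matrix $W_1$ is standard Gaussian except in the direction of $a_1$. The proof shows that, once the signed length of $a_2$ is optimized, the smallest displacement at overlap $q$ is asymptotically $\sqrt P\,\varphi(q^2)$, where
\begin{equation}\label{eq:phi}
\varphi(x)=\sqrt{1-\gamma x}-c\sqrt{1-x},\qquad \varphi'(0)=\tfrac12(c-\gamma).
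\end{equation}
The optimal length corresponds to $u_2=(\kappa q)^{-2}$.

For $\gamma<c$ the minimum is at $q=0$. The weight change is then invisible to the old readout, and the new readout has infinite norm. Thus zero forgetting and the failure to generalize have a single cause. For $\gamma>c$ the minimum moves away from zero, and both effects end together.

\section{Discussion}

\paragraph{Related Works}
The model, the single-head formulas, the three regimes and their boundary are due to Shan, Li and Sompolinsky \cite{shan}. Closely related replica calculations, in the Franz--Parisi tradition \cite{franz}, appear in \cite{avidan} for learning dynamics and in \cite{ingrosso} for transfer learning. We know of no earlier rigorous proof of either theorem.

For one task, Theorem~\ref{thm:single} is the posterior convergence result of Hron et al.\ \cite{hron}, who also pass to the limit in a density. With several tasks the normalizers are random and not bounded below, and our martingale and tail arguments deal with this. Lemma~\ref{lem:overlap} is the usual layer-by-layer argument for wide networks \cite{neal,lee}. The change of measure is that of Le Cam's third lemma \cite{vaart}, and the conditioning formula is Matheron's rule \cite{wilson}. The description of linear CL by successive projections is developed in \cite{evron}.

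The equation for $\bar u$ comes from \cite{li}; see \cite{bassetti} for a rigorous account of single-task linear networks. Perturbing a matrix minimally to make a linear system solvable is the subject of total least squares \cite{golub}. Here the solution is the lowest singular vector of a Gaussian matrix in which one row has variance $1-\gamma$. The transition is therefore of Baik--Ben Arous--P\'ech\'e type \cite{bbp}, at the lower spectral edge \cite{baik}, and $q_*^2$ has the form of Paul's eigenvector overlap \cite{paul}. We do not use those theorems. We use bidiagonalization instead, as Silverstein \cite{silverstein} did for the smallest Wishart eigenvalue and Bloemendal and Vir\'ag \cite{bloemendal} did for spiked matrices. The least-squares problem of Lemma~\ref{lem:sphere} and its minimal value were studied by Fyodorov and Tublin \cite{fyodorov}.

\paragraph{The Similarity OP}
The proof settles three details of the arXiv version of \cite{shan}. First, the cosine in \eqref{eq:sim} is squared, as in the supplement of that paper, whereas its main text has the first power. The square is forced by the symmetry $(a_2,Y_2)\mapsto(-a_2,-Y_2)$. Second, the readout norm in regime (i) agrees with the one given there when $\vartheta=0$, and has a correction otherwise. Third, the condition $\vartheta\neq0$ in regime (iii) is needed, because $u_2$ and $G_{2,2}$ diverge without it.

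\paragraph{Extensions and Limitations}
Theorem~\ref{thm:single} keeps $P$ fixed and takes $N\to\infty$ before $\beta\to\infty$. The formulas can fail in the opposite order (SI~\ref{si:compare}). Theorem~\ref{thm:multi} concerns $\lambda\to\infty$, the limit in which the regimes are defined. It bypasses the finite-$\lambda$ saddle-point equations of \cite{shan} and does not derive them. For ReLU units at $\alpha>0$, the phase boundary remains an approximation supported by the simulations in \cite{shan}.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Information: Theoretical Results}\end{center}

\noindent Sections \ref{si:single} and \ref{si:multi} are independent of each other. The letter $C$ without indices denotes a constant that does not depend on $N$ and may change from line to line.

\section{Single-Head Theory}\label{si:single}

In this section $\E$ and the $L^p$ norms $\|\cdot\|_p$ refer to the free chain \eqref{eq:free}, and $\mathcal F_k$ is generated by $\Theta_1,\dots,\Theta_k$.

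\subsection{Kernel Functions}

\begin{lemma}\label{lem:overlap}
Suppose the corresponding entries of $\W$ and $\W'$ form i.i.d.\ centered Gaussian pairs with variances $m,m'$ and covariance $m_\times$. Then $\Phi(\W,x)\cdot\Phi(\W',x')/N\to K^L(x,x';m,m',m_\times)$ in $L^1$. Also $Q_l=|x^l|^2/\dim x^l$ satisfies $\|Q_l\|_p\le Cp^l$ for all $p\ge1$.
\end{lemma}

\begin{proof}
Given the lower layers, the $N$ pairs of preactivations $(z,z')$ in layer $l$ are i.i.d.\ Gaussian, and $z$ has variance $mQ_{l-1}$. Minkowski's inequality gives $\|Q_l\|_p\le\|\phi(z)^2\|_p\le Cp(1+\|Q_{l-1}\|_p)$, which proves the moment bound.

Each entry of the normalized $2\times2$ Gram matrix of $x^l,x'^l$ has conditional variance at most $C(1+Q_{l-1}^2+Q_{l-1}'^2)/N$. Its conditional mean is the continuous function of the previous Gram matrix that defines the kernel recursion. Induction gives convergence in probability, and the moment bound upgrades this to $L^1$.
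\end{proof}

\subsection{Martingale Increments of the Outputs}

Collect the outputs at all times, on all training and test inputs, in a vector $f$. Put $M_k=\E[f\mid\mathcal F_k]$ and $\Delta_k=M_k-M_{k-1}$, so that $M_0=0$ and $f=\sum_k\Delta_k$. Let $\Delta_k'$ be the copy of $\Delta_k$ obtained by resampling $\xi_k$.

\begin{lemma}\label{lem:incr}
Under the free chain, $\Delta_1,\dots,\Delta_T$ converge jointly to independent centered Gaussian vectors. The entries $(t,x)$ of $\Delta_k$ vanish for $t<k$, and the others have limiting covariance $C^{(k)}-C^{(k-1)}$. The three vectors $M_{k-1},\Delta_k,\Delta'_k$ also converge jointly to independent Gaussian vectors.
\end{lemma}

\begin{proof}
The readouts and the hidden weights evolve independently. So, with $j=k\wedge t$,
\[
M_k(t,x)=N^{-1/2}\rho^{t-j}a_j\cdot\bar\Phi,\qquad \bar\Phi=\E[\Phi(\W_t,x)\mid\W_j].
\]
Given all hidden weights, these variables and their resampled versions are jointly Gaussian and centered. Take two of them, at $(t,x)$ and $(t',x')$, and let $i$ be the number of steps shared by the two histories on which they depend. Their conditional covariance is $m^{(i)}_{t,t'}\,\bar\Phi\cdot\bar\Phi'/N$, or zero if $i=0$.

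Continue the two histories with fresh independent noise up to times $t$ and $t'$. The resulting weights $\W,\W'$ satisfy Lemma~\ref{lem:overlap} with $m_\times=m^{(i)}_{t,t'}$, and $\bar\Phi\cdot\bar\Phi'$ is a conditional expectation of $\Phi(\W,x)\cdot\Phi(\W',x')$. Conditional expectation contracts $L^1$, so the conditional covariance tends in $L^1$ to $C^{(i)}_{t,t'}(x,x')$.

The whole family therefore has a Gaussian limit, and its covariances converge. The vectors in each of the two claims are uncorrelated at every $N$, so their limits are independent.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}

\paragraph{The normalizers.}
Split $f_k(X_k)=\mu_k+\eta_k$, where $\mu_k$ and $\eta_k$ are the corresponding entries of $M_{k-1}$ and $\Delta_k$. Let $\ell_k(z)=e^{-\beta|z-Y_k|^2/2}\le1$. The density of the Gibbs chain relative to the free chain is
\[
R=\prod_{k\le T}\frac{\ell_k(\mu_k+\eta_k)}{Z_k},\qquad Z_k=\E[\ell_k(\mu_k+\eta_k)\mid\mathcal F_{k-1}].
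\]
Mark the limits in Lemma~\ref{lem:incr} with a superscript $\infty$. The function $z_k(\mu)=\E\,\ell_k(\mu+\eta^\infty_k)$ is continuous, bounded and positive. Since $\eta_k$ and $\eta_k'$ are i.i.d.\ given $\mathcal F_{k-1}$,
\[
\E\big(Z_k-z_k(\mu_k)\big)^2=\E\big[\big(\ell_k(\mu_k+\eta_k)-z_k(\mu_k)\big)\big(\ell_k(\mu_k+\eta'_k)-z_k(\mu_k)\big)\big]\to0
\]
by the last claim of Lemma~\ref{lem:incr}. Hence $(\Delta,R)$ converges in law to $(\Delta^\infty,R^\infty)$, where
\[
R^\infty=\prod_{k\le T}\ell_k(\mu_k^\infty+\eta_k^\infty)/z_k(\mu_k^\infty).
\]
Integrating out the independent increments from last to first gives $\E R^\infty=1=\E R$. As $R\ge0$, this makes $R$ uniformly integrable. Under the Gibbs chain, $\Delta$ therefore converges to the law of $\Delta^\infty$ reweighted by $R^\infty$.

\paragraph{The limiting chain.}
We drop the superscript. Under the reweighted law the increments are drawn in order, and the $k$th is $\Delta_k$ conditioned on the noisy observation $\eta_k+\beta^{-1/2}\zeta_k=Y_k-\hat\mu_k$. Here $\hat\mu_k$ is the contribution of the increments already drawn to the output at $(k,X_k)$.

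The observation has covariance $\bm A_{kk}$, which is thus invertible. Its covariance with $\Delta_k(t,x)$ is $\tilde K_{t,k}(x,X_k)$ for $t\ge k$. The residual of a Gaussian regression is independent of the regressor, so the conditioned increment can be realized as
\[
\Delta_k(t,x)+\tilde K_{t,k}(x,X_k)v_k,\qquad v_k=\bm A_{kk}^{-1}\big(Y_k-\hat\mu_k-\eta_k-\beta^{-1/2}\zeta_k\big).
\]
Put $f^0=\sum_k\Delta_k$. Then $\hat\mu_k+\eta_k=f^0_k(X_k)+\sum_{j<k}\bm A_{kj}v_j$, and summing the increments gives \eqref{eq:path}.

\paragraph{Moments.}
Call a variable $U$ \emph{light-tailed} if $\Pr(|U|>u)\le Ce^{-u^\delta}$ for all $u>0$, with $C$ and $\delta>0$ independent of $N$. Put $I_k=-\log Z_k$. Lemma~\ref{lem:overlap} gives $\|f_t(x)\|_p\le Cp^{(L+1)/2}$. Jensen's inequality gives
\[
0\le I_k\le\tfrac\beta2\,\E\big[|f_k(X_k)-Y_k|^2\mid\mathcal F_{k-1}\big],\qquad\text{hence}\quad \|I_k\|_p\le Cp^{L+1}.
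\]
By Markov's inequality, all $f_t(x)$ and $I_k$ are light-tailed under the free chain.

Let $\Pr_k$ be the law with $k$ Gibbs steps followed by free steps. It agrees with $\Pr_{k-1}$ on $\mathcal F_{k-1}$, and its density relative to $\Pr_{k-1}$ is at most $e^{I_k}$. So for any $b>0$,
\[
\textstyle\Pr_k(|U|>u)\le\Pr_{k-1}(I_k>b)+e^b\Pr_{k-1}(|U|>u).
\]
Taking $b=u^\delta/2$ shows that $U$ is light-tailed under $\Pr_k$ whenever $U$ and $I_k$ are light-tailed under $\Pr_{k-1}$. By induction on $k$, all the $f_t(x)$ and $I_j$ are light-tailed under the Gibbs chain $\Pr_T$. Hence all moments of the outputs converge. Equations \eqref{eq:mean} and \eqref{eq:var} are the mean and variance of \eqref{eq:path}. \qed

\subsection{Comparison with the Replica Formulas}\label{si:compare}

Set $\beta^{-1}=0$. Then $\bar v_t$ is the quantity $\langle-i\bm v_t\rangle$ of \cite{shan}, and the means agree. For the variance, let $\bm D$ be the block diagonal of $\bm A$. Write $\bm c=\bm c_0+\bm k$ and $\bm C=\bm C_0+\bm A+\bm A^\top-\bm D$, so that $\bm c_0$ and $\bm C_0$ are built from the kernels $m^0K^{L,0}$. Equation \eqref{eq:var} becomes
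\[
C_{T,T}(x,x)-\bm k^\top\big[\bm A^{-1}(\bm D-\bm C_0)\bm A^{-\top}\big]\bm k-2\bm c_0^\top\big[\bm A^{-\top}\big]\bm k .
\]
The bracketed matrices are the correlators $\langle\delta\bm v\,\delta\bm v^\top\rangle$ and $\langle\delta\bm p\,\delta\bm v^\top\rangle$ of \cite{shan}. The recursions given there compute them by triangular substitution.

To see that the order of limits matters, take ReLU units, $L=T=P=1$, an input $x\neq0$ and the label $0$. If $\beta\to\infty$ at fixed $N$, the posterior concentrates on the event, of prior probability $2^{-N}$, that every unit is silent on $x$. The variance of $f(-x)$ is then twice its prior value. Formula \eqref{eq:var} gives the prior value, because the kernel between $x$ and $-x$ vanishes.

\section{Multi-Head Theory}\label{si:multi}

We use two classical facts about an $n\times p$ standard Gaussian matrix $G$ with $n\ge p$.
\begin{itemize}
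\item[(F1)] With probability at least $1-2e^{-s^2/2}$, all $p$ singular values of $G$ lie within $\sqrt p+s$ of $\sqrt n$ \cite{davidson}.
\item[(F2)] For a fixed vector $v$, the form $v^\top(G^\top G)^{-1}v$ has the law of $|v|^2/\chi^2_{n-p+1}$ \cite{muirhead}.
\end{itemize}
``With high probability'' (w.h.p.) refers to $N\to\infty$ at fixed $\lambda$. Constants $C$ are uniform in large $\lambda$, and $o_\lambda(1)$ tends to zero as $\lambda\to\infty$. Put
\[
b_t=a_t/\sqrt N,\qquad \varepsilon^2=1-\rho,\qquad \eta=\varepsilon^2/\rho^2\sim1/(\sigma^2\lambda),
\]
and assume $\eta\le1/2$.

\subsection{The Exact Posterior}

\paragraph{Task 1.}
Given $b_1$, the prior outputs on $X_1$ are Gaussian with covariance $u_1\Psi_1\Psi_1^\top$. So $s=\log u_1$ has posterior density proportional to
\[
\exp\Big(-\tfrac N2\big[\sigma^{-2}e^s+\tfrac{|V_1|^2}{N}e^{-s}-\big(1-\tfrac PN\big)s\big]\Big).
\]
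The bracket is uniformly convex and its minimizer tends to $\log\bar u$. Hence $u_1\to\bar u$ with exponentially small deviation probabilities, and $u_1^{\pm1}$ have bounded moments.

The model is invariant under rotations of the hidden layer, so we choose axes with $b_1=\sqrt{u_1}\,e_1$. Fitting task 1 then constrains only the first row of $W_1$, which becomes
\[
w=V_1/\sqrt{u_1}+(I-P_1)g,\qquad g\ \text{standard Gaussian}.
\]
The other rows remain independent and standard Gaussian.

\paragraph{Task 2.}
Let the columns of $U$ be an orthonormal basis of the range of $P_2$. Put $y=U^\top V_2$ and $H=W_1U\in\R^{N\times P}$. The first row of $H$ is $h=U^\top w$, and the other rows form an independent standard Gaussian matrix $G$. By \eqref{eq:gamma} and Gaussian concentration,
\begin{equation}\label{eq:gram}
\frac{|y|^2}{P}\to\nu_2,\qquad \frac{y\cdot h}{P}\to\kappa\nu_2,\qquad \frac{|h|^2}{P}\to\frac{\omega\nu_1}{\bar u}+1-\gamma_{\rm feature}=1-\gamma+\kappa^2\nu_2,
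\end{equation}
again with exponentially small deviation probabilities.

The second step draws $b_2\sim\mathcal N(0,\sigma^2I/N)$ and $W_2=\rho W_1+\varepsilon\Xi$, with $\Xi$ standard Gaussian, and conditions on $(W_2U)^\top b_2=y$. Given $b_2$, the left side of this constraint is Gaussian with mean $\rho H^\top b_2$ and covariance $\varepsilon^2u_2I$. Write $b_2=n/(\rho z)$ with $|n|=1$ and $z>0$, so that $q=n_1$ and $u_2=(\rho z)^{-2}$. Given $\Theta_1$, the pair $(z,n)$ then has density proportional to
\begin{equation}\label{eq:post}
z^{P-N-1}e^{-NS/2},\qquad S=\frac{1}{(\sigma\rho z)^2}+\frac{|r|^2}{N\eta},\qquad r=zy-H^\top n .
\end{equation}
Given $(z,n)$ as well, Gaussian conditioning yields
\begin{equation}\label{eq:W2}
W_2=\rho W_1+\rho\,n\,(Ur)^\top+\varepsilon\big(\Xi-nn^\top\Xi P_2\big),
\end{equation}
with a fresh standard Gaussian $\Xi$. We write $E=|r|^2/P$.

\subsection{Two Lemmas}

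\begin{lemma}\label{lem:laplace}
W.h.p., $S\le\min S+C\log(1/\eta)$. For fixed $\lambda$, all moments of $u_2$ and $E$ are bounded as $N\to\infty$.
\end{lemma}

\begin{proof}
Put $M=(2+\|H\|/\sqrt P)/\eta\ge4$ and $x=S-\min S$. Taking $z=1$ shows $\min S\le M^C$. The first term of $S$ bounds $1/z$, and the second bounds $z$ through $z|y|\le|r|+\|H\|$. Thus $z^{\pm1}\le M^C(1+x)$ everywhere.

It follows that $x\le1$ whenever $z$ and $n$ are within $\delta=M^{-C}$ of a minimizer, for $C$ large enough. A spherical cap of radius $\delta$ has normalized measure at least $(\delta/3)^N$. So the integral of $z^{P-N-1}e^{-Nx/2}$ is at least $M^{-CN}$, and the normalized density is at most
\[
[M(1+x)]^{CN}e^{-Nx/2}/(1+z^2).
\]
Integrating gives $\Pr(x>x_0\mid\Theta_1)\le e^{-Nx_0/4}$ for all $x_0\ge C\log M$. By \eqref{eq:gram} and (F1), $\eta M\le C$ w.h.p., and $\eta M$ has bounded moments. Both claims follow, since $u_2+E\le CS$.
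\end{proof}

By the moment bound, it is enough to prove the limits for $u_2$, $q$ and $E$ w.h.p., with errors $o_\lambda(1)$.

\begin{lemma}\label{lem:sphere}
Let $c<1$ and $R\ge0$. Let $d\in\R^P$ be independent of $G$, with $|d|^2/P\to D$. Then, in probability,
\[
P^{-1/2}\min_{|v|=R}|d-G^\top v|\to\sqrt{D+R^2}-cR .
\]
\end{lemma}

\begin{proof}
Rotate $d$ onto the first axis. Reflect the first row of $G^\top$ onto its first coordinate, then the remainder of the first column onto its first coordinate, and continue alternately. These reflections fix $d$ and preserve $|v|$, and each leaves the unreduced block standard Gaussian. The result is a bidiagonal matrix with independent $\chi$-distributed entries. After sign changes,
\[
|d-G^\top v|^2/P=\sum_{j=0}^{N-1}(A_jv_j-B_{j+1}v_{j+1})^2,
\]
where $v_0=|d|/\sqrt P$, $A_0=1$ and $v_N=0$, while $PA_j^2\sim\chi^2_{P-j}$ and $PB_j^2\sim\chi^2_{N-j}$ for $j\ge1$. By $\chi^2$ concentration and a union bound, w.h.p.\ $A_j^2=(P-j)/P+o(1)$ and $B_j^2=(N-j)/P+o(1)$, uniformly in $j$.

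For the lower bound, put $s=\sum_j(j/P)v_j^2\ge0$. By the triangle inequality, the square root of the sum is at least
\[
\sqrt{D+R^2-s}-\sqrt{(N/P)R^2-s}-o(1).
\]
The difference of square roots is nondecreasing in $s$, so it is smallest at $s=0$.

For the upper bound with $D>0$, take $v_j=\sqrt D\,\theta^j$ with $\theta=R/\sqrt{D+R^2}$. Then
\[
\sum_{j\ge1}v_j^2=R^2,\qquad \sum_{j\ge0}(v_j-cv_{j+1})^2=(1-c\theta)^2(D+R^2)=\big(\sqrt{D+R^2}-cR\big)^2 .
\]
Truncating at a large fixed index and rescaling to norm $R$ gives admissible vectors that come arbitrarily close to this value. The case $D=0$ follows because the minimum is $1$-Lipschitz in $d$.
\end{proof}

\subsection{The Readout for $\alpha>1$}

Write $n=(q,v)$, so that $r=(zy-qh)-G^\top v$. Apply Lemma~\ref{lem:sphere} with $R^2=1-q^2$ and, by \eqref{eq:gram}, $D=\nu_2(z-\kappa q)^2+(1-\gamma)q^2$. The minimum of $E$ at fixed $(z,q)$ converges to
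\begin{equation}\label{eq:energy}
\mathcal E(z,q)=\Big(\sqrt{1-\gamma q^2+\nu_2(z-\kappa q)^2}-c\sqrt{1-q^2}\Big)^2 .
\end{equation}
The convergence is uniform on compact sets, because $|y|,\|H\|=O(\sqrt P)$ makes these minima equicontinuous. By Lemma~\ref{lem:laplace}, w.h.p.\ $S\le C/\eta$, and so $E\le C$ and $z\le C$. The same lemma now gives, w.h.p.,
\begin{equation}\label{eq:J}
J(z,q)\le\inf J+C\log(1/\eta),\qquad J(z,q)=(\sigma\rho z)^{-2}+\alpha\,\mathcal E(z,q)/\eta .
\end{equation}
Since $\eta\inf J\to\alpha\min_{z\ge0,\,|q|\le1}\mathcal E$, the pair $(z,q)$ is w.h.p.\ within $o_\lambda(1)$ of a minimizer of $\mathcal E$.

With $\varphi$ as in \eqref{eq:phi}, we have $\sqrt{\mathcal E}\ge\varphi(q^2)>0$, with equality in the first inequality exactly when $z=\kappa q$. On $(0,1)$, the derivative $\varphi'(x)$ has the sign of $c\sqrt{1-\gamma x}-\gamma\sqrt{1-x}$.

\paragraph{The case $\gamma>c$.}
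The sign changes once, from negative to positive, at $x=q_*^2$. Hence $q^2\to q_*^2$, and $z$ approaches $|\kappa q_*|$. So $u_2\to(\kappa q_*)^{-2}$ if $\vartheta\ne0$, and $u_2$ diverges if $\vartheta=0$.

\paragraph{The case $\gamma<c$.}
The sign is positive, because $1-\gamma x>1-x$. So $(z,q)$ approaches $(0,0)$. Near that point,
\[
\mathcal E-(1-c)^2=(1+o(1))\,(1-c)\big[(c-\gamma)q^2+\nu_2(z-\kappa q)^2\big].
\]
The quadratic form on the right, including the factor $1-c$, is positive definite, and its minimum over $q$ is $\Gamma z^2$. Subtract $\alpha(1-c)^2/\eta$ from both sides of \eqref{eq:J}. Because $\log(1/\eta)=o(\eta^{-1/2})$, we find that $z$ minimizes
\[
(\sigma z)^{-2}+\alpha\Gamma z^2/\eta
\]
up to a factor $1+o_\lambda(1)$. Therefore $z^4=(1+o_\lambda(1))\,\eta/(\sigma^2\alpha\Gamma)$, which gives $u_2/\sqrt\lambda\to\sigma^2\sqrt{\alpha\Gamma}$.

\subsection{The Readout for $\alpha<1$}

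By (F1), the smallest singular value of $G$, and hence of $H$, is w.h.p.\ at least $\sqrt P/C$. The choice $b_2=\rho^{-1}H(H^\top H)^{-1}y$ has $r=0$ and bounded norm, so $\min S\le C$. Lemma~\ref{lem:laplace} gives $E\to0$. By \eqref{eq:W2} and (F1), the matrix $H_2=W_2U$ then satisfies $\|H_2-H\|=o_\lambda(1)\sqrt P$ w.h.p.

Given $\Theta_1$ and $W_2$, the readout is its prior conditioned on $H_2^\top b_2=y$. It equals $H_2(H_2^\top H_2)^{-1}y$ plus a Gaussian vector in the null space of $H_2^\top$. That vector has squared norm $\sigma^2(1-\alpha)+o(1)$ and first coordinate $o(1)$. Up to errors $o_\lambda(1)$, we therefore have
\[
u_2=\sigma^2(1-\alpha)+y^\top(H^\top H)^{-1}y,\qquad \sqrt{u_2}\,q=h^\top(H^\top H)^{-1}y .
\]
By (F2) and polarization, $v^\top(G^\top G)^{-1}v'=k\,v\cdot v'/P+o(1)$ for $v,v'\in\{y,h\}$. Apply the Sherman--Morrison formula to $H^\top H=G^\top G+hh^\top$ and use \eqref{eq:gram}. This gives the value of $u_2$ in (i), and
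\[
\sqrt{u_2}\,q\to\frac{k\kappa\nu_2}{1+k(1-\gamma+\kappa^2\nu_2)} .
\]
As $\alpha\uparrow1$, this limit stays bounded while that of $u_2$ diverges. So the limit of $u_2(1-q^2)$ diverges too.

\subsection{Generalization and Forgetting}

It remains to translate the results on the readout into statements about errors.

\paragraph{Generalization.}
For a test input put $\psi_\perp=(I-P_2)\psi(x)$. The law \eqref{eq:post} depends on $W_1$ only through $W_1U$. So rows $2,\dots,N$ of $W_1(I-P_2)$ are independent of $(u_1,w,b_2)$, and \eqref{eq:W2} gives
\[
b_2\cdot W_2\psi(x)=V_2\cdot\psi(x)+\rho\sqrt{u_2}\,q\;w\cdot\psi_\perp+\sqrt{u_2\big(\rho^2(1-q^2)+\varepsilon^2\big)}\;|\psi_\perp|\,\zeta,
\]
where $\zeta$ is standard Gaussian and independent of $(u_1,w,b_2)$.

If task 2 is learned alone, the analysis of task 1 gives the output $V_2\cdot\psi(x)+\sqrt u\,|\psi_\perp|\zeta$, where $u$ has a positive limit. By (A2), the corresponding test error is bounded above and away from zero. Using (A2) again,
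\[
C^{-1}\big\langle u_2(1-q^2)\big\rangle\le G_{2,2}\le C\big(1+\langle u_2^2\rangle^{1/2}\big).
\]
All the claims about $G_{2,2}$ now follow from those about $u_2$ and $q$.

\paragraph{Forgetting.}
Put $B=\Psi_1U$. Then $\|B\|_F^2/P$ is the average of $|P_2\psi|^2$ over $X_1$, which is bounded. By \eqref{eq:W2}, the error vector on task 1 is $\rho\sqrt{u_1}\,q\,Br$ plus a term of mean square $O(\varepsilon^2P)$. So it suffices to prove the claims about $F_{2,1}$ for
\[
\hat F=\langle u_1q^2|Br|^2\rangle/P .
\]

Let $\Pi$ project onto the orthogonal complement of $y$ and $h$. Replacing $G$ by $GO$, for an orthogonal $O$ that fixes $y$ and $h$, preserves the law of $G$ and the function $S$. It sends $r$ to $O^\top r$. Hence the direction of $\Pi r$ is uniform given $u_1$, $w$, $q$, $(I-\Pi)r$ and $|\Pi r|$, and
\begin{equation}\label{eq:F}
\hat F=\frac1P\Big\langle u_1q^2\Big(|B(I-\Pi)r|^2+|\Pi r|^2\,\frac{\|B\|_F^2-\Lambda}{\operatorname{rank}\Pi}\Big)\Big\rangle,\qquad \Lambda=\|B(I-\Pi)\|_F^2 .
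\end{equation}

The variable $\Lambda$ has bounded moments. Indeed, by (A2), $By=\Psi_1V_2$ and $Bh=\Psi_1P_2w$ have norms $O(\sqrt P)$ in every $L^p$. By \eqref{eq:gram} and $\gamma<1$, the Gram matrix of $y/\sqrt P$ and $h/\sqrt P$ has a bounded inverse outside an event of exponentially small probability. On that event we use $\Lambda\le\|B\|_F^2=O(P)$.

Equation \eqref{eq:F} and the Cauchy--Schwarz inequality give $\hat F\le C\langle q^4E^2\rangle^{1/2}$. This tends to zero in regime (i), where $E\to0$, and in regime (ii), where $q\to0$ and $E\le C$ w.h.p. It is bounded in regime (iii).

Finally, in regime (iii) we have $\Pi r=-\Pi G^\top v$ with $|v|^2=1-q^2$. By (F1), w.h.p.
\[
|\Pi r|^2/P\ge(1-c)^2(1-q^2)-o(1).
\]
By \eqref{eq:F}, the lower limit of $\hat F$ is therefore at least
\[
\bar u\,q_*^2(1-q_*^2)(1-c)^2\,\liminf\|B\|_F^2/P,
\]
which is positive under the condition in (iii). This completes the proof of Theorem~\ref{thm:multi}. \qed

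\end{document}
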